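\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\NL}{\mathrm{NL}}
\newcommand{\SNL}{\mathrm{SNL}}
\newcommand{\lift}{\mathrm{lift}}
\newcommand{\nest}{\mathrm{nest}}
\newcommand{\lmin}{\underline{\lambda}}

\begin{document}

\title{Matching the Globally Optimal Nested Logit Fit in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Joint maximum-likelihood estimation of nested logit is nonconvex, and the best known global guarantee takes time exponential in the number of nests. We show that the fit of the global optimum can be obtained without searching for it. With one extra coefficient vector per nest, the log-likelihood extends to a function that is jointly concave in all coefficients and dissimilarities. This extension is a lower bound on the log-likelihood of a closed-form random utility model, which contains nested logit and which we call serial nested logit. Consequently, one multinomial-logit fit per nest and one exponential-cone program return, on any data set, a serial nested logit whose average log-likelihood is at least the global nested-logit maximum minus $\varepsilon$. The cost is polynomial in every dimension, including the number of nests, and in $\log(1/\varepsilon)$. Polynomial-time estimators also match the best nested logit out of sample and attain logarithmic regret on arbitrary sequences. When nested logit is correctly specified, the same computation certifies an ordinary nested-logit estimate with a gap of order $(\log N)/N$ from $N$ observations.
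\end{abstract}

\section{Introduction}

Decisions about assortments, prices, and locations are computed from a fitted model of customer choice. When the alternatives fall into groups of close substitutes, the standard model is nested logit (NL) \citep{Williams1977,McFadden1978}. It has few parameters and closed-form probabilities. It is also a random utility model, so its predictions on different menus describe a single population of preferences.

Fitting NL is harder than fitting multinomial logit (MNL). The log-likelihood is concave in the utility coefficients when the nest dissimilarities are held fixed \citep{DaganzoKusnic1993}, but it is not jointly concave. \citet{PhamMai2026} recently gave a global method for the joint problem. They partition the domain of the $L_f$ free dissimilarities and solve an exponential-cone program (ECP) on each piece. Their bound on the number of programs needed for additive accuracy $\varepsilon$ is $(1+C/\varepsilon)^{L_f}$, where $C$ depends on the parameter domain and the relaxation error. The same factor appears in their guarantee for out-of-sample likelihood.

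Such a search delivers a nested-logit parameter vector together with a guaranteed quality of fit. An analyst who wants to predict demand needs mainly the second. This suggests a question: \emph{can the fit of the globally optimal nested logit be guaranteed in polynomial time, by a model that still has few parameters, closed-form probabilities, and a random utility representation?}

We show that it can. Let $p$ be the number of coefficients, $L$ the number of nests, and $Z$ the total size of the observed menus. Let $K$, defined in \eqref{eq:constants}, bound the magnitude of one observation's log-likelihood. In
\[
 O\!\left((p+L)^2\big[Zp+(p+L)^3\big]\log\frac{(p+L)K}{\varepsilon}\right)
\]
arithmetic operations, we compute such a model whose average log-likelihood is at least the global NL maximum minus $\varepsilon$. Nothing is assumed about how the choices were generated.

The construction starts from the relaxation of \citet{PhamMai2026}. They introduce the scaled coefficients $\gamma_l=\beta/\lambda_l$ as new variables, tie them to the coefficients $\beta$ and scales $\lambda_l$ by McCormick envelopes, and branch until the envelopes are tight. We group the terms of the likelihood so that it is jointly concave in $(\beta,\gamma,\lambda)$, and we drop the tie. A point that violates the tie then cannot create probability mass; it can only lose some. The serial rule from cost-sharing theory returns the lost mass to the alternatives in a way that is consistent with random utility on all menus at once. The optimal value of the relaxation is therefore both an upper bound for nested logit and a likelihood that an explicit model attains or exceeds. Our results are as follows.

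\begin{itemize}
\item \emph{A concave extension of the likelihood.} The NL log-likelihood is the restriction of a jointly concave function whose exponentials sum to at most one on every menu (Section~\ref{sec:lift}).

\item \emph{A random utility completion.} Every point of the extension is dominated, for every menu and alternative, by a closed-form random utility model with $p+Lp+L$ parameters (Section~\ref{sec:serial}).

\item \emph{The globally optimal fit without branching.} Fitting this model takes $L$ MNL fits and one ECP, which has as many cones as a single fixed-scale program. Under correct specification, the computation also certifies an ordinary NL estimate (Section~\ref{sec:estimation}).

\item \emph{Out-of-sample guarantees under misspecification.} One stochastic-gradient pass over $N$ observations comes within $O(K\sqrt{L/N})$ of the best population NL likelihood. A polynomial-time sequential predictor has regret $O(pL\log(KN))$ against the best NL model in hindsight (Section~\ref{sec:sample}).
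\end{itemize}

The fitted model generally lies outside the NL family. Thus we do not solve the NL maximum-likelihood problem itself on arbitrary data, and we make no claim about its worst-case complexity. The results are theoretical, and no experiments are reported.

Section~\ref{sec:literature} discusses earlier work and Section~\ref{sec:model} fixes notation. Sections~\ref{sec:lift}--\ref{sec:sample} state the results above. Section~\ref{sec:trees} shows that the concave extension carries over to trees of any depth, whereas its random utility completion can fail at three levels. Section~\ref{sec:conclusion} concludes, and the appendix gives all proofs.

\section{Related Literature}\label{sec:literature}

\paragraph{Nested-logit estimation.}
The classical sequential estimator fits an MNL within each nest and then an MNL across nests \citep{McFadden1978}. It is tractable, but its justification assumes that the model is correct. \citet{PhamMaiHoang2025} formulate fixed-scale estimation of nested and tree logit as an ECP, and \citet{Jagabathula2024} develop a local iterative method for large trees. The closest work is \citet{PhamMai2026}, which gives the only guarantee we know of relative to the joint global maximum on arbitrary data. We use their benchmark and their lifted variables. They also use the perspective of log-sum-exp, as a source of cuts.

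\paragraph{Entropy-based estimators.}
Our extension begins with the share identity of \citet{Berry1994} and the entropy representation of NL \citep{Verboven1996,FosgerauDePalma2016}. \citet{Donoso2011} estimate NL from aggregate data by maximum entropy. The second step of our algorithm is a relative of their estimator, in which the loss of a fitted within-nest MNL takes the place of an observed entropy. For fixed scales, its objective is a Fenchel--Young criterion \citep{Blondel2020}. \citet{LinYinLiu2026} study that criterion for perturbed utility models. It is convex for a fixed perturbation, and they learn the perturbation by a bilevel algorithm with stationarity guarantees. What we add is that the optimal value of one convex program lies between the global NL maximum and the likelihood of a random utility model.

\paragraph{Cost sharing and random utility.}
The serial rule is due to \citet{MoulinShenker1992}. We use a weighted version, and the inequality we need is its unanimity bound for concave costs \citep{Moulin1996}. Our random ranking adapts the positive-stable representation of NL \citep{Cardell1997,Galichon2022} and the Poisson representation of extreme-value choice models \citep{Dagsvik1994}. We have not found serial sharing used as a choice model or related to the NL likelihood.

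\paragraph{Improper learning.}
An estimator that competes with a class while predicting from outside it is called improper. \citet{Foster2018} obtain logarithmic regret for logistic regression in polynomial time by combining Bayesian averaging \citep{KakadeNg2005} with log-concave sampling. That implementation does not apply directly to NL, whose posterior need not be log-concave. Section~\ref{sec:sample} applies their method, and the stochastic approximation analysis of \citet{Nemirovski2009}, to our extension.

\section{The Nested-Logit Model and Likelihood}\label{sec:model}

The nests $\cN_1,\ldots,\cN_L$ partition the alternatives $[J]=\{1,\ldots,J\}$, where $J\geq2$. A choice situation $x$ consists of a nonempty menu $S\subseteq[J]$ and attributes $a_j\in\mathbb R^p$ for $j\in S$. Write $S^l=S\cap\cN_l$, and let $\cI=\{l:S^l\neq\emptyset\}$ be the set of active nests. For $l\in\cI$, $b\in\mathbb R^p$, and $\mu\geq0$, define
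\begin{equation}\label{eq:gibbs}
 I_l(b,\mu)=\max_{\pi}\Big\{\sum_{k\in S^l}\pi_k\,b^\top a_k+\mu H(\pi)\Big\},
\end{equation}
where $\pi$ ranges over distributions on $S^l$ and $H$ is Shannon entropy. For $\mu>0$, the maximizer is $\pi_k\propto e^{b^\top a_k/\mu}$, and $I_l(b,\mu)=\mu\log\sum_{k\in S^l}e^{b^\top a_k/\mu}$.

Given coefficients $\beta\in\mathbb R^p$ and dissimilarities (scales) $\lambda\in(0,1]^L$, set
\[
 \Omega(\beta,\lambda)=\log\sum_{l\in\cI}e^{I_l(\beta,\lambda_l)},\qquad
 P^{\nest}_l=e^{I_l(\beta,\lambda_l)-\Omega(\beta,\lambda)}.
\]
For $j\in S^l$, let
\[
 y_j=e^{\beta^\top a_j/\lambda_l},\qquad W_l=\sum_{k\in S^l}y_k,\qquad q_j=\frac{y_j}{W_l}.
\]
The NL probability is $P^{\NL}_{\beta,\lambda}(j\mid x)=P^{\nest}_l q_j$. Since $\lambda_l\log q_j=\beta^\top a_j-I_l(\beta,\lambda_l)$, it satisfies Berry's identity
\begin{equation}\label{eq:berry}
 \log P^{\NL}_{\beta,\lambda}(j\mid x)=\beta^\top a_j-\Omega(\beta,\lambda)+(1-\lambda_l)\log q_j .
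\end{equation}

\paragraph{Estimation problem.}
Observation $n\in[N]$ consists of a situation $x_n$ and a choice $j_n$ in nest $l_n$. A subscript $n$ marks quantities computed from $x_n$. Let $Z=\sum_n|S_n|$ and $\Lambda=\sum_n|\cI_n|$. Our benchmark is
\begin{equation}\label{prob:mle}\tag{\sf NL-MLE}
 V^\star=\max_{\beta\in\cB,\ \lambda\in\cD}\cL^{\NL}(\beta,\lambda),\qquad
 \cL^{\NL}(\beta,\lambda)=\frac1N\sum_{n=1}^N\log P^{\NL}_{\beta,\lambda}(j_n\mid x_n).
\end{equation}
Here $\cD$ is a closed box in $[\lmin,1]^L$ with $\lmin>0$, some of whose coordinates may be fixed. The set $\cB$ is a closed box or ball on which $\|\beta\|\leq R$, and all attributes satisfy $\|a_j\|\leq A$. Norms are Euclidean. We use the constants
\begin{equation}\label{eq:constants}
 K=\frac{2AR}{\lmin}+2\log J,\qquad d=p+Lp+L,\qquad
 \cR_N=d+d\log\Big(1+\frac{4KN}{d}\Big).
\end{equation}
Running times count arithmetic operations, including evaluations of $\exp$, $\log$, and square roots.

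\paragraph{Random utility.}
Following \citet{BlockMarschak1960}, we call $P$ a \emph{random utility model} if, for every assignment of attributes to $[J]$, there is one random ranking of $[J]$ such that, on every menu $S$, $P(j\mid x)$ is the probability that $j$ ranks highest in $S$. The definition does not require additive noise independent of the attributes. Mixtures of random utility models are random utility models.

\section{A Jointly Concave Extension}\label{sec:lift}

The first two terms of \eqref{eq:berry} are jointly concave in $(\beta,\lambda)$, because \eqref{eq:gibbs} is a maximum of linear functions. Only the last term causes difficulty, so we give it a coefficient vector $\delta_l\in\mathbb R^p$ of its own. The lifted domain is
\[
 \Xi=\big\{\xi=(\beta,\delta_1,\ldots,\delta_L,\lambda):\ \beta\in\cB,\ \lambda\in\cD,\
 \|\delta_l\|\leq(1-\lambda_l)R/\lmin\ \text{ for all }l\big\}.
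\]
It is compact and convex, and has dimension at most $d$. For $j\in S^l$, define
\begin{equation}\label{eq:F}
 F(\xi;x,j)=(\beta+\delta_l)^\top a_j-I_l(\delta_l,1-\lambda_l)-\Omega(\beta,\lambda).
\end{equation}
The sum $\beta+\delta_l$ plays the role of the variable $\gamma_l$ of \citet{PhamMai2026}.

For $\xi\in\Xi$, write $\delta_l=(1-\lambda_l)c_l$ with $\|c_l\|\leq R/\lmin$. If $\lambda_l=1$, any such $c_l$ may be used. The vector $c_l$ defines a second logit model within nest $l$:
\[
 z_j=e^{c_l^\top a_j},\qquad U_l=\sum_{k\in S^l}z_k,\qquad r_j=\frac{z_j}{U_l}.
\]

\begin{proposition}[Concave extension]\label{prop:lift}
For every situation $x$ and every $j\in S^l$, the following hold.
\begin{enumerate}
\item[(i)] $F(\cdot\,;x,j)$ is jointly concave on $\Xi$ and takes values in $[-K,0]$.
\item[(ii)] For $(\beta,\lambda)\in\cB\times\cD$, the choice $c_m=\beta/\lambda_m$ for all $m\in[L]$ gives a point of $\Xi$ at which $F=\log P^{\NL}_{\beta,\lambda}(j\mid x)$.
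\item[(iii)] At every $\xi\in\Xi$,
\begin{equation}\label{eq:geometric}
 e^{F(\xi;x,j)}=e^{-\Omega}\,y_j^{\lambda_l}r_j^{1-\lambda_l}=P^{\nest}_l\,q_j^{\lambda_l}r_j^{1-\lambda_l},
 \qquad\text{and}\qquad \sum_{k\in S}e^{F(\xi;x,k)}\leq1 .
\end{equation}
\end{enumerate}
\end{proposition}

\paragraph{Proof idea and implications.}
Both subtracted terms in \eqref{eq:F} are convex. Within a nest, $e^F$ is proportional to a geometric mean of two distributions, and a geometric mean has total mass at most one. Let
\[
 \cL^{\lift}(\xi)=\frac1N\sum_{n=1}^N F(\xi;x_n,j_n).
\]
Parts (i) and (ii) show that maximizing $\cL^{\lift}$ is a convex relaxation of \eqref{prob:mle} over the whole scale domain. Part (iii) shows that the relaxation can exceed $V^\star$ only by predicting the observed choices better.

\section{Serial Nested Logit}\label{sec:serial}

Dividing $e^F$ by its sum gives probabilities, but offers no assurance that the probabilities on different menus come from one distribution of preferences. We restore the missing mass in another way.

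Nested logit gives nest $l$ the weight $W_l^{\lambda_l}$ and splits it in proportion to the $y_j$. In the language of cost sharing, alternative $j$ demands $y_j$, the total demand $W$ costs $W^{\lambda_l}$, and NL charges average cost. Suppose instead that each alternative is served at speed $z_j$ until its demand is met, and that marginal cost is shared among those still being served in proportion to their speeds. The quantity served by time $t$ and the resulting share of $j$ are
\begin{equation}\label{eq:share}
 \Phi_l(t)=\sum_{k\in S^l}\min\{y_k,tz_k\},\qquad
 w_j(S)=\lambda_l z_j\int_0^{y_j/z_j}\Phi_l(t)^{\lambda_l-1}\,dt .
\end{equation}
We define \emph{serial nested logit} (SNL) by
\begin{equation}\label{eq:snl}\tag{\sf SNL}
 P^{\SNL}_\xi(j\mid x)=\frac{w_j(S)}{\sum_{m\in\cI}W_m^{\lambda_m}} .
\end{equation}
The integral is elementary because $\Phi_l$ is piecewise linear. Label $S^l=\{1,\ldots,s\}$ so that the times $t_k=y_k/z_k$ are nondecreasing, and let $t_0=0$. Then
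\[
 w_j(S)=z_j\sum_{i=1}^{j}\frac{\Phi_l(t_i)^{\lambda_l}-\Phi_l(t_{i-1})^{\lambda_l}}{z_i+\cdots+z_s}.
\]
All probabilities on a menu therefore cost $O(|S|(p+\log|S|))$ operations.

\begin{theorem}[Random utility completion]\label{thm:rum}
For every $\xi\in\Xi$, $P^{\SNL}_\xi$ is a random utility model with nest probabilities $P^{\nest}_l$, and
\begin{equation}\label{eq:dominate}
 \log P^{\SNL}_\xi(j\mid x)\geq F(\xi;x,j)\qquad\text{for every $x$ and every $j\in S$.}
\end{equation}
If $c_l=\beta/\lambda_l$ for all $l$, then $P^{\SNL}_\xi=P^{\NL}_{\beta,\lambda}$.
\end{theorem}

\paragraph{Proof idea and implications.}
Inequality \eqref{eq:dominate} follows from $\Phi_l(t)\leq tU_l$. For the ranking, imagine a customer who receives a random stream of shortlists, each drawn from one nest, and takes the first available alternative. The weights $y$ determine which alternatives enter a shortlist, and the weights $z$ determine their order. When the same exponential shocks drive both steps, the choice probabilities are exactly \eqref{eq:snl}. Thus $F$ is at once an extension of the NL log-likelihood and a concave minorant of the SNL log-likelihood.

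\section{Global Fit without Branching}\label{sec:estimation}

The lifted problem separates into two stages. Let
\[
 \ell_l(c)=\frac1N\sum_{n:\,l_n=l}\big[c^\top a_{nj_n}-I_{nl}(c,1)\big]
\]
be the MNL log-likelihood of the choices made within nest $l$. By \eqref{eq:geometric},
\begin{equation}\label{eq:separate}
 \cL^{\lift}(\xi)=\frac1N\sum_{n=1}^N\big[\beta^\top a_{nj_n}-\Omega_n(\beta,\lambda)\big]+\sum_{l=1}^L(1-\lambda_l)\,\ell_l(c_l).
\end{equation}
Since $1-\lambda_l\geq0$, a maximizer $\widehat c_l$ of $\ell_l$ is optimal whatever the values of $\beta$ and $\lambda$. Let $\cK_{\exp}$ be the closure of $\{(s_1,s_2,s_3):s_2>0,\ s_1\geq s_2e^{s_3/s_2}\}$. The remaining problem is
\begin{align}
 \max_{\beta\in\cB,\,\lambda\in\cD,\,v,\omega,k,h}\quad
 &\frac1N\sum_{n=1}^N\big(\beta^\top a_{nj_n}-\omega_n\big)+\sum_{l=1}^L(1-\lambda_l)\,\ell_l(\widehat c_l)
 \label{prob:ecp}\tag{\sf SNL-ECP}\\
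 \text{s.t.}\quad
 &(k_{nj},\ \lambda_l,\ \beta^\top a_{nj}-v_{nl})\in\cK_{\exp},\qquad
 \sum_{i\in S_n^l}k_{ni}\leq\lambda_l,\nonumber\\
 &(h_{nl},\ 1,\ v_{nl}-\omega_n)\in\cK_{\exp},\qquad
 \sum_{m\in\cI_n}h_{nm}\leq1,\nonumber
\end{align}
with constraints for all $n\in[N]$, $l\in\cI_n$, and $j\in S_n^l$. It has $Z+\Lambda$ exponential cones. This is the count for the fixed-scale program of \citet{PhamMai2026}, although every scale is now a decision variable.

\begin{algorithm}[ht]
\caption{Estimation of Serial Nested Logit}\label{alg:snl}
\begin{algorithmic}[1]
\REQUIRE Data, domains $\cB$ and $\cD$, and a tolerance $\varepsilon\in(0,1)$.
\STATE For each nest $l$, find $\widehat c_l$ maximizing $\ell_l$ over $\|c\|\leq R/\lmin$ to accuracy $\varepsilon/(2L)$.
\STATE Solve \eqref{prob:ecp} to accuracy $\varepsilon/2$, obtaining $(\widehat\beta,\widehat\lambda)$.
\RETURN $\widehat\xi=(\widehat\beta,\widehat\delta,\widehat\lambda)$, where $\widehat\delta_l=(1-\widehat\lambda_l)\widehat c_l$.
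\end{algorithmic}
\end{algorithm}

\begin{theorem}[Globally optimal fit in polynomial time]\label{thm:main}
On every data set, the output of Algorithm~\ref{alg:snl} satisfies
\[
 \frac1N\sum_{n=1}^N\log P^{\SNL}_{\widehat\xi}(j_n\mid x_n)\ \geq\ \cL^{\lift}(\widehat\xi)\ \geq\ V^\star-\varepsilon .
\]
The algorithm can be implemented in
\[
 O\!\left((p+L)^2\big[Zp+(p+L)^3\big]\log\frac{(p+L)K}{\varepsilon}\right)
\]
arithmetic operations.
\end{theorem}

\paragraph{Proof idea and implications.}
The first inequality is Theorem~\ref{thm:rum}. The second holds because the lifted problem is a relaxation. We derive the operation count from the ellipsoid method, although a conic solver is the natural implementation. Compared with a search over scales, the factor $(1+C/\varepsilon)^{L_f}$ is gone. The accuracy, the attribute and coefficient bounds, and $1/\lmin$ enter only through a logarithm.

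\paragraph{The improvement can be strict.}
Take $p=1$, $\cB=[-2,2]$, and $\cD=[1/2,1]^2$. Each of two nests contains an alternative with attribute $1$ and an alternative with attribute $0$, and each nest is offered alone four times. Attribute $1$ is chosen three times in the first nest and once in the second. Put $H_0=H(3/4,1/4)<\log2$. Under NL with $\beta\neq0$, one nest has average log-likelihood below $-\log2$ and the other has at most $-H_0$. With $\beta=0$, both have $-\log2$. Hence $V^\star<-(\log2+H_0)/2$. The lifted point with $\beta=0$, $\lambda=(1/2,1/2)$, and $c=(\log3,-\log3)$ attains $-(\log2+H_0)/2$.

\subsection{Certifying an Ordinary Nested-Logit Estimate}

The pair $(\widehat\beta,\widehat\lambda)$ is feasible for \eqref{prob:mle}. On every data set, Algorithm~\ref{alg:snl} therefore supplies the certificate
\[
 LB:=\cL^{\NL}(\widehat\beta,\widehat\lambda)\ \leq\ V^\star\ \leq\ UB:=\cL^{\lift}(\widehat\xi)+\varepsilon .
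\]
The example shows that the gap need not vanish. It is small when the NL model is correct.

\begin{proposition}[Certificate under correct specification]\label{prop:certificate}
Suppose that, given $x_n$ and all earlier observations, $j_n$ follows a fixed NL model with parameters in $\cB\times\cD$. Then, for $\alpha\in(0,1)$, with probability at least $1-\alpha$,
\[
 UB-LB\leq\frac1{\lmin}\left(\varepsilon+\frac{\cR_N+\log(1/\alpha)}{N}\right).
\]
\end{proposition}

\paragraph{Proof idea and implications.}
A large gap would mean that replacing some of the vectors $\widehat\beta/\widehat\lambda_l$ by $\widehat c_l$ gives a model that fits much better than the truth. In a family of dimension $d$, this is unlikely. No identification or curvature condition is used, and menus may be chosen adaptively. With $\varepsilon=1/N$, the gap is of order $(\log N)/N$. For large $N$, this is below the tolerance of order $N^{-1/2}$ that \citet{PhamMai2026} recommend, so their stopping test is met before any branching.

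\section{Sample Efficiency and Computational Cost}\label{sec:sample}

A larger model could match NL in sample merely by overfitting. We now show that the comparison holds out of sample, whether or not NL is correct. For an arbitrary law of $(x,j)$ with $\|a_k\|\leq A$, let
\[
 Q(P)=\mathrm E\big[\log P(j\mid x)\big],\qquad
 Q^\star=\max_{\beta\in\cB,\,\lambda\in\cD}Q\big(P^{\NL}_{\beta,\lambda}\big).
\]

\begin{theorem}[Population accuracy in one pass]\label{thm:sgd}
Given $N$ i.i.d.\ observations, projected stochastic gradient ascent on $F$ uses $O(NJp)$ operations and returns $\overline\xi\in\Xi$ such that, for $\alpha\in(0,1)$, with probability at least $1-\alpha$,
\[
 Q\big(P^{\SNL}_{\overline\xi}\big)\geq Q^\star-5K\sqrt{\frac LN}\,\Big(1+\sqrt{2\log(1/\alpha)}\Big).
\]
\end{theorem}

\paragraph{Proof idea and implications.}
The derivatives of $F$ in the scales are differences of weighted entropies, so they stay bounded even when a scale is near zero. The usual analysis for concave Lipschitz objectives then applies. At a fixed confidence level, accuracy $\varepsilon$ takes $O(K^2L/\varepsilon^2)$ observations and $O(K^2LJp/\varepsilon^2)$ operations. For the same benchmark, the bound of \citet{PhamMai2026} uses on the order of $B^2(p+L_f)/\varepsilon^2$ observations up to logarithms, where $B\leq K$ is the range of the log-likelihood, and time exponential in $L_f$.

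\medskip
Mixtures of SNL models give a faster rate. Consider the sequential problem in which a forecaster sees $x_n$, announces probabilities $P_n(\cdot\mid x_n)$, and then sees $j_n$. The situations and choices may be selected by an adaptive adversary.

\begin{theorem}[Logarithmic regret]\label{thm:regret}
For every horizon $N$ and $\alpha\in(0,1)$, there is a randomized forecaster with running time polynomial in $N$, $J$, $p$, $K$, and $\log(1/\alpha)$ for which every $P_n$ is a random utility model and, with probability at least $1-\alpha$,
\[
 NV^\star-\sum_{n=1}^N\log P_n(j_n\mid x_n)\leq\cR_N+1 .
\]
If the observations are i.i.d.\ and $1/\alpha=N\log((N+1)J)$, then the random utility model $\overline P=N^{-1}\sum_nP_n$ satisfies $\mathrm E\,Q(\overline P)\geq Q^\star-(\cR_N+2)/N$.
\end{theorem}

\paragraph{Proof idea and implications.}
The forecaster updates a distribution on $\Xi$ using $e^F$ and predicts by averaging $P^{\SNL}$. Concavity of $F$ makes this distribution log-concave, so it can be sampled in polynomial time. Inequality \eqref{eq:dominate} preserves the usual telescoping argument. The regret is $O(pL\log(KN))$, and the population error is of order $(\log N)/N$ even under misspecification. The statistical price of the extension is that the bound counts $p+Lp+L$ parameters, whereas NL has at most $p+L$.

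\section{Deeper Nesting Trees}\label{sec:trees}

Consider a tree with leaves $[J]$, root $o$, and $L$ internal nodes. Write $u\preceq w$ if $u$ is $w$ or an ancestor of $w$. A tree logit has $\lambda_o=1$ and $\lmin\leq\lambda_w\leq\lambda_{\mathrm{pa}(w)}$ for the other internal nodes, where $\mathrm{pa}(w)$ is the parent of $w$. On a given menu, delete all nodes with no available leaf. For a distribution $\pi$ on leaves, let $\pi(w)$ be its mass below $w$ and let $H_w(\pi)$ be the entropy of its conditional distribution over the children of $w$. For an internal node $u$ and nonnegative weights $\mu=(\mu_w)_{w\succeq u}$ on internal nodes, define
\begin{equation}\label{eq:treeI}
 I_u(b,\mu)=\max_\pi\Big\{\sum_k\pi_k\,b^\top a_k+\sum_{w\succeq u}\mu_w\,\pi(w)H_w(\pi)\Big\},
\end{equation}
where $\pi$ is supported on the available leaves below $u$. Backward induction gives the familiar recursion $I_u=\mu_u\log\sum_w e^{I_w/\mu_u}$ over the children $w$ of $u$, with $I_k=b^\top a_k$ at a leaf and a maximum when $\mu_u=0$. Tree logit moves from $u$ to its child $w$ with probability $e^{(I_w-I_u)/\lambda_u}$, evaluated at $(b,\mu)=(\beta,\lambda)$.

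The extension gives each internal node $u$ its own pair $(b^u,\mu^u)$, subject to $\|b^u\|\leq R/\lmin$, $\mu^u\geq0$, and
\begin{equation}\label{eq:budget}
 \sum_{u\preceq w}\mu^u_w=1\qquad\text{for every internal node }w.
\end{equation}
Summing over the internal ancestors of $j$, let
\[
 F^{\mathrm{tree}}(x,j)=\sum_{u\prec j}\big[(b^u)^\top a_j-I_u(b^u,\mu^u)\big].
\]

\begin{proposition}[Trees]\label{prop:trees}
\begin{enumerate}
\item[(i)] $F^{\mathrm{tree}}$ is jointly concave, equals each tree-logit log-probability at a corresponding feasible point, and satisfies $\sum_{j\in S}e^{F^{\mathrm{tree}}(x,j)}\leq1$. Maximizing its sample average and normalizing yields a choice model whose average log-likelihood is at least the global tree-logit maximum minus $\varepsilon$. The time is polynomial in $N$, $J$, $p$, $L$, and $\log(K/\varepsilon)$.
\item[(ii)] There are a three-level tree, attributes, and a feasible point for which no random utility model $P$ satisfies $\log P(j\mid x)\geq F^{\mathrm{tree}}(x,j)$ for all menus and alternatives.
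\end{enumerate}
\end{proposition}

\paragraph{Proof idea and implications.}
Constraint \eqref{eq:budget} charges each conditional entropy exactly once, so the mass bound follows from the chain rule. The likelihood guarantee thus holds at every depth. Part (ii) shows that a random utility completion does not follow from concavity and the mass bound alone, and that Theorem~\ref{thm:rum} depends on the two-level structure.

\section{Conclusion}\label{sec:conclusion}

The fit of the globally optimal nested logit can be guaranteed by convex optimization for any number of nests. The likelihood has a concave extension, and serial sharing turns each point of that extension into a random utility model that fits at least as well. This gives polynomial-time guarantees in sample, in population, and for sequential prediction. Under correct specification, it also gives a certified nested-logit estimate without branching.

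Three questions remain open. We do not know whether a polynomial-time forecaster can achieve regret of order $(p+L)\log(KN)$. We also do not know whether another construction matches the best tree logit with a random utility model. Finally, assortment and pricing algorithms for NL do not automatically apply to SNL, and it would be useful to know which of them extend.

\appendix
\section*{Appendix: Proofs}

\paragraph{Proof of Proposition~\ref{prop:lift}.}
By \eqref{eq:gibbs}, $I_l$ is a maximum of linear functions of $(b,\mu)$, so it is convex and positively homogeneous. Log-sum-exp is convex and nondecreasing in each argument, so $\Omega$ is convex. Hence $F$ is concave.

Homogeneity gives $I_l(\delta_l,1-\lambda_l)=(1-\lambda_l)\log U_l$, and therefore
\begin{equation}\label{eq:Fr}
 F(\xi;x,j)=\beta^\top a_j-\Omega(\beta,\lambda)+(1-\lambda_l)\log r_j .
\end{equation}
If $c_l=\beta/\lambda_l$, then $\|c_l\|\leq R/\lmin$ and $r_j=q_j$, so \eqref{eq:berry} proves (ii).

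The identities in \eqref{eq:geometric} follow from \eqref{eq:Fr}, $e^{\beta^\top a_j}=y_j^{\lambda_l}$, and $P^{\nest}_l=e^{-\Omega}W_l^{\lambda_l}$. The weighted arithmetic--geometric mean inequality gives
\[
 \sum_{j\in S^l}q_j^{\lambda_l}r_j^{1-\lambda_l}\leq\sum_{j\in S^l}\big[\lambda_lq_j+(1-\lambda_l)r_j\big]=1 .
\]
Multiplying by $P^{\nest}_l$ and summing over nests proves (iii), which implies $F\leq0$.

Finally, $I_l$ is nondecreasing in $\mu$, so $\Omega\leq\log\sum_{k\in S}e^{\beta^\top a_k}\leq AR+\log J$. Also $-\log r_j\leq2AR/\lmin+\log J$. Since $1-\lambda_l\leq1-\lmin$, \eqref{eq:Fr} gives
\[
 -F\leq2AR+\log J+(1-\lmin)\frac{2AR}{\lmin}+\log J=K .
\]

\paragraph{Proof of Theorem~\ref{thm:rum}.}
Fix attributes for all alternatives. The numbers $y_j$ and $z_j$ then do not depend on the menu. Let $t_j=y_j/z_j$.

\emph{Normalization.} Away from its finitely many breakpoints, $\Phi_l'(t)=\sum_{j\in S^l}z_j\mathbf 1\{t<t_j\}$. Hence
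\begin{equation}\label{eq:balance}
 \sum_{j\in S^l}w_j(S)=\int_0^\infty\lambda_l\Phi_l(t)^{\lambda_l-1}\Phi_l'(t)\,dt=W_l^{\lambda_l}.
\end{equation}
Thus \eqref{eq:snl} is a probability distribution with nest probabilities $P^{\nest}_l$.

\emph{Domination.} Since $\Phi_l(t)\leq tU_l$ and $\lambda_l-1\leq0$,
\[
 w_j(S)\geq\lambda_lz_jU_l^{\lambda_l-1}\int_0^{t_j}t^{\lambda_l-1}\,dt
 =z_jU_l^{\lambda_l-1}t_j^{\lambda_l}=y_j^{\lambda_l}r_j^{1-\lambda_l}.
\]
The denominator of \eqref{eq:snl} is $e^\Omega$, so \eqref{eq:geometric} gives \eqref{eq:dominate}. If $c_l=\beta/\lambda_l$ for all $l$, then \eqref{eq:dominate} compares two probability distributions by Proposition~\ref{prop:lift}(ii), and they must be equal.

\emph{Random utility.} A \emph{list} is a nonempty sequence of distinct alternatives from one nest. There are finitely many lists. We construct rates $\rho_\sigma\in[0,\infty)$, independent of the menu, such that for every $S$ and $j\in S$,
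\begin{equation}\label{eq:rates}
 \sum_{\sigma:\ j\text{ is the first member of }\sigma\text{ in }S}\rho_\sigma=w_j(S).
\end{equation}
If $\lambda_l=1$, then $w_j(S)=y_j$. In that nest, give the one-element list $(j)$ rate $y_j$ and all longer lists rate zero.

Suppose $\lambda_l<1$. Let $E_k$, $k\in\cN_l$, be independent exponential variables of rate one. For $s>0$, let $\sigma_s$ consist of the alternatives $k\in\cN_l$ with $E_k<sy_k$, arranged in increasing order of $E_k/z_k$. For each list $\sigma$ in this nest, define
\[
 \rho_\sigma=\frac{\lambda_l}{\Gamma(1-\lambda_l)}\int_0^\infty\Pr(\sigma_s=\sigma)\,s^{-1-\lambda_l}\,ds .
\]
This is finite because $\Pr(\sigma_s\neq\emptyset)\leq\min\{1,s\sum_{k\in\cN_l}y_k\}$ and $0<\lambda_l<1$.

Up to a null event, $j$ is the first member of $\sigma_s$ in $S$ exactly when $E_j<sy_j$ and every other $k\in S^l$ is absent from $\sigma_s$ or comes after $j$. The latter condition reads $E_k>\min\{sy_k,z_kE_j/z_j\}$. Substituting $E_j=stz_j$ with $0<t<t_j$, the probability of this event is
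\[
 \int_0^{t_j}sz_je^{-stz_j}\prod_{k\in S^l\setminus\{j\}}e^{-s\min\{y_k,tz_k\}}\,dt
 =sz_j\int_0^{t_j}e^{-s\Phi_l(t)}\,dt .
\]
Here we used $tz_j=\min\{y_j,tz_j\}$ for $t<t_j$. By Tonelli's theorem, the left side of \eqref{eq:rates} equals
\[
 \frac{\lambda_lz_j}{\Gamma(1-\lambda_l)}\int_0^{t_j}\!\int_0^\infty s^{-\lambda_l}e^{-s\Phi_l(t)}\,ds\,dt
 =\lambda_lz_j\int_0^{t_j}\Phi_l(t)^{\lambda_l-1}\,dt=w_j(S).
\]

Now give every list of positive rate, from every nest, an independent exponential clock of rate $\rho_\sigma$. Concatenate the lists in the order in which their clocks ring, and rank alternatives by first appearance. Every alternative appears, because $w_j(\{j\})>0$. The highest-ranked member of $S$ is the first member in $S$ of the earliest list that meets $S$. Among the lists that meet $S$, each is earliest with probability proportional to its rate. By \eqref{eq:rates} and \eqref{eq:balance}, $j$ ranks highest in $S$ with probability $w_j(S)/\sum_{m\in\cI}W_m^{\lambda_m}$, which is \eqref{eq:snl}.

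\paragraph{Supergradients.}
Any maximizer $\pi$ in \eqref{eq:gibbs} gives the subgradient $(\sum_k\pi_ka_k,H(\pi))$ of $I_l$. Write $q^m$ and $r^m$ for the two logit distributions on $S^m$. Then $q^m$ is a maximizer at $(\beta,\lambda_m)$, and $r^l$ is a maximizer at $(\delta_l,1-\lambda_l)$, including when this pair is $(0,0)$. For $j\in S^l$, a supergradient of $F(\cdot\,;x,j)$ therefore has components
\begin{equation}\label{eq:gradient}
\begin{aligned}
 g_\beta&=a_j-\sum_{k\in S}P^{\NL}_{\beta,\lambda}(k\mid x)\,a_k,\qquad
 g_{\delta_m}=\mathbf 1\{m=l\}\Big(a_j-\sum_{k\in S^l}r_ka_k\Big),\\
 g_{\lambda_m}&=\mathbf 1\{m=l\}H(r^l)-P^{\nest}_mH(q^m),
\end{aligned}
\end{equation}
with zero components for inactive nests. The vectors $g_\beta$ and $g_{\delta_l}$ have norm at most $2A$. The vector $g_\lambda$ is a difference of two nonnegative vectors of norm at most $\log J$, so $\|g_\lambda\|^2\leq2\log^2J$.

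\paragraph{Proof of Theorem~\ref{thm:main}.}
The first line of constraints in \eqref{prob:ecp} can be satisfied by some $k$ exactly when $v_{nl}\geq I_{nl}(\beta,\lambda_l)$. The second can be satisfied by some $h$ exactly when $\omega_n\geq\log\sum_{l\in\cI_n}e^{v_{nl}}$. The least feasible $\omega_n$ is therefore $\Omega_n(\beta,\lambda)$, and Step~2 maximizes \eqref{eq:separate} over $(\beta,\lambda)$ with $c=\widehat c$.

Take any $\xi\in\Xi$. Since $0\leq1-\lambda_l\leq1$, replacing every $c_l$ by $\widehat c_l$ lowers \eqref{eq:separate} by at most $\varepsilon/2$ in total. Step~2 loses at most another $\varepsilon/2$. Hence
\[
 \cL^{\lift}(\widehat\xi)\geq\max_\Xi\cL^{\lift}-\varepsilon\geq V^\star-\varepsilon,
\]
where the last step is Proposition~\ref{prop:lift}(ii). Averaging \eqref{eq:dominate} gives the other inequality.

For the running time we use the ellipsoid bound \citep[Theorem~2.4]{Bubeck2015}. Suppose a convex body in $\mathbb R^m$ lies between two balls whose radii have ratio $\kappa$, and a concave function on it takes values in $[-K,K]$. Then $O(m^2\log(2\kappa K/\eta))$ iterations find an $\eta$-maximizer. Each iteration needs $O(m^2)$ operations and one separation or first-order oracle call.

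Step~1 consists of $L$ problems over a ball in $\mathbb R^p$, with objectives in $[-K,0]$. One oracle call for each costs $O(Zp+Lp)$ in total, so this step costs $O(p^2[Zp+Lp^2]\log(4LK/\varepsilon))$. For Step~2 we work directly in $(\beta,\lambda)$. After fixed coordinates are deleted and the others rescaled, $\cB\times\cD$ has $m\leq p+L$ and $\kappa\leq\sqrt{p+L}$. The objective lies in $[-K,0]$, and by \eqref{eq:gradient} an oracle call costs $O(Zp+L)$. Adding the two steps gives the stated bound.

\medskip
The next two proofs share a volume argument, which goes back to \citet{BlumKalai1999}.

\begin{lemma}\label{lem:volume}
Let $\cC$ be a nonempty compact convex set of dimension at most $d$, with uniform distribution $\nu$. Let $f$ be continuous on $\cC$ and satisfy $f((1-\tau)\theta+\tau\theta')\geq f(\theta)-4KN\tau$ for all $\theta,\theta'\in\cC$ and $\tau\in[0,1]$. Then $\log\int e^f\,d\nu\geq\max_{\cC}f-\cR_N$.
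\end{lemma}

\begin{proof}
Let $\theta$ maximize $f$ and take $\tau=d/(d+4KN)$. The set $(1-\tau)\theta+\tau\cC$ has measure at least $\tau^d$, and on it $f\geq f(\theta)-d$.
\end{proof}

\paragraph{Proof of Proposition~\ref{prop:certificate}.}
Let $\cC=\cB\times\cD\times\{c:\|c\|\leq R/\lmin\}^L$. To $\theta=(\beta,\lambda,c_1,\ldots,c_L)\in\cC$, associate the probability model $P_\theta(j\mid x)=P^{\nest}_lr_j$. Its average log-likelihood is
\[
 \cL(\theta)=\cL^{\nest}(\beta,\lambda)+\sum_l\ell_l(c_l),\qquad
 \cL^{\nest}(\beta,\lambda)=\frac1N\sum_n\log P^{\nest}_{nl_n}.
\]
Move $\theta$ a fraction $\tau$ of the way toward another point of $\cC$. By \eqref{eq:gibbs}, each $I_m(\beta,\lambda_m)$ changes by at most $\tau(2AR+\log J)$. Each score $c_l^\top a_k$ changes by at most $2\tau AR/\lmin$. A logit log-probability changes by at most twice the largest change in its scores, so $\log P_\theta(j\mid x)$ changes by at most $4K\tau$. Lemma~\ref{lem:volume} therefore applies to $f=N\cL$.

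Let $P_0$ be the true NL model. By successive conditioning, the mixture likelihood ratio
\[
 \int_{\cC}\prod_{n=1}^N\frac{P_\theta(j_n\mid x_n)}{P_0(j_n\mid x_n)}\,d\nu(\theta)
\]
has expectation one. By Markov's inequality, it is at most $1/\alpha$ with probability at least $1-\alpha$. The average log-likelihood of $P_0$ is at most $V^\star\leq UB$. On that event, Lemma~\ref{lem:volume} therefore gives
\begin{equation}\label{eq:envelope}
 \max_{\cC}\cL\leq UB+\zeta,\qquad\text{where}\quad\zeta=\frac{\cR_N+\log(1/\alpha)}N .
\end{equation}

Put $\Delta_l=\ell_l(\widehat c_l)-\ell_l(\widehat\beta/\widehat\lambda_l)$ and $\Delta=\sum_l\max\{\Delta_l,0\}$. Comparing \eqref{eq:berry} with \eqref{eq:separate} shows that
\[
 UB-LB=\varepsilon+\sum_l(1-\widehat\lambda_l)\Delta_l\leq\varepsilon+(1-\lmin)\Delta .
\]
Consider the point of $\cC$ that keeps $(\widehat\beta,\widehat\lambda)$ and uses the better of $\widehat c_l$ and $\widehat\beta/\widehat\lambda_l$ in each nest. It has $\cL=LB+\Delta$, so \eqref{eq:envelope} gives $\Delta\leq UB-LB+\zeta$. Substituting and rearranging yields $\lmin(UB-LB)\leq\varepsilon+(1-\lmin)\zeta$, which implies the claim.

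\paragraph{Proof of Theorem~\ref{thm:regret}.}
Write $F_n(\xi)=F(\xi;x_n,j_n)$. Let $\nu_1$ be uniform on $\Xi$, and let $\nu_n$ have density proportional to $\exp(\sum_{i<n}F_i)$ with respect to $\nu_1$. First consider the ideal forecast $P_n^\circ=\int P^{\SNL}_\xi\,d\nu_n(\xi)$. By \eqref{eq:dominate} and telescoping,
\[
 \prod_{n=1}^NP_n^\circ(j_n\mid x_n)\geq\prod_{n=1}^N\int e^{F_n}\,d\nu_n=\int e^{\sum_nF_n}\,d\nu_1 .
\]
The function $\sum_nF_n$ is concave with values in $[-KN,0]$, so it satisfies the hypothesis of Lemma~\ref{lem:volume}. Its maximum is at least $NV^\star$. Hence, on every sequence,
\begin{equation}\label{eq:ideal}
 \sum_{n=1}^N\log P_n^\circ(j_n\mid x_n)\geq NV^\star-\cR_N .
\end{equation}

We approximate $P_n^\circ$ using log-concave sampling \citep{LovaszVempala2006} in the following form. Suppose a convex body in $\mathbb R^m$ lies between two known concentric balls whose radii have ratio $\kappa$, and $f$ is concave on it with values in $[-V,0]$. Then a point within total variation $\eta$ of the density proportional to $e^f$ can be drawn with $\operatorname{poly}(m,\kappa,V,1/\eta)$ operations, membership tests, and evaluations of $f$.

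The set $\Xi$ is the product of $\cB$ and $L$ truncated circular cones, which reduce to balls or points for fixed scales. Rescaled to base radius and height one, a truncated cone lies between the cone and the cylinder with that base and height. After fixed coordinates are deleted and the others rescaled, $\Xi$ therefore has $\kappa=O(\sqrt d)$. We may take $V=KN$.

In round $n$, after $x_n$ is revealed, draw $M=\lceil2N^2J^2\log(NJ/\alpha)\rceil$ independent points $\xi_i\in\Xi$ from a law within total variation $1/(2NJ)$ of $\nu_n$. Announce
\[
 P_n(j\mid x)=\frac N{N+1}\cdot\frac1M\sum_{i=1}^MP^{\SNL}_{\xi_i}(j\mid x)+\frac1{N+1}\cdot\frac1{|S|}.
\]
Uniform choice arises from a uniform ranking, so $P_n$ is a mixture of random utility models. The running time is polynomial, since $L\leq J$.

For each $j\in S_n$, the sample mean of $P^{\SNL}_{\xi_i}(j\mid x_n)$ has bias at most $1/(2NJ)$. By Hoeffding's inequality, it falls below $P_n^\circ(j\mid x_n)-1/(NJ)$ with conditional probability at most $\alpha/(NJ)$. With probability at least $1-\alpha$, this happens for no $n$ and no $j$. In that case $P_n(j\mid x_n)\geq\frac N{N+1}P_n^\circ(j\mid x_n)$ for all $n$ and $j$. The loss relative to \eqref{eq:ideal} is at most $N\log(1+1/N)\leq1$, which proves the regret bound.

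Since $P_n\geq1/((N+1)J)$ and $V^\star\leq0$, the regret never exceeds $N\log((N+1)J)$. For the stated $\alpha$, its expectation is thus at most $\cR_N+2$. With i.i.d.\ data, the model $P_n$ is independent of $(x_n,j_n)$, and $\mathrm E\,V^\star\geq Q^\star$. Hence $NQ^\star-\sum_n\mathrm E\,Q(P_n)\leq\cR_N+2$. Concavity of the logarithm gives $Q(\overline P)\geq N^{-1}\sum_nQ(P_n)$, which completes the proof.

\paragraph{Proof of Theorem~\ref{thm:sgd}.}
Use the coordinates $u=(\beta/R,\ \lmin\delta_1/R,\ldots,\lmin\delta_L/R,\ \lambda)$. The squared diameter of $\Xi$ is then at most $4+5L$, so its diameter is at most $D=3\sqrt L$. The supergradient \eqref{eq:gradient} has squared norm at most
\[
 (2AR)^2+(2AR/\lmin)^2+2\log^2J\leq G^2,\qquad\text{where}\quad G=\sqrt2\,K .
\]
Start at any feasible $u_1$. Let $g_n$ be the supergradient of $F(\cdot\,;x_n,j_n)$ at $u_n$, and let $u_{n+1}$ be the projection of $u_n+sg_n$ onto $\Xi$, with $s=D/(G\sqrt N)$. Return the point $\overline\xi$ corresponding to $\overline u=N^{-1}\sum_{n=1}^Nu_n$. The projection separates over $\cB$ and the $L$ truncated cones. By rotational symmetry, each cone projection is a planar problem and costs $O(p)$. Each step therefore costs $O(Jp)$.

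Let $f(u)$ be the expectation of $F$ at $u$. Let $u^\star$ be the lift of a population-optimal NL model, so that $f(u^\star)=Q^\star$. Put $Y_n=g_n^\top(u^\star-u_n)$. Projection is nonexpansive, so
\[
 \|u_{n+1}-u^\star\|^2\leq\|u_n-u^\star\|^2-2sY_n+s^2G^2 .
\]
Summing gives $\sum_nY_n\leq DG\sqrt N$. By concavity, the conditional mean of $Y_n$ given the earlier observations is at least $f(u^\star)-f(u_n)$. Since $|Y_n|\leq DG$, the Azuma--Hoeffding inequality shows that, with probability at least $1-\alpha$,
\[
 \sum_{n=1}^N\big[f(u^\star)-f(u_n)\big]\leq DG\sqrt N+DG\sqrt{2N\log(1/\alpha)} .
\]
By \eqref{eq:dominate} and concavity, $Q(P^{\SNL}_{\overline\xi})\geq f(\overline u)\geq N^{-1}\sum_nf(u_n)$. The result follows from $DG=3\sqrt2\,K\sqrt L\leq5K\sqrt L$.

\paragraph{Proof of Proposition~\ref{prop:trees}(i).}
By \eqref{eq:treeI}, each $I_u$ is convex and positively homogeneous, so $F^{\mathrm{tree}}$ is concave. Given a tree logit, let $\eta_o=1$ and $\eta_u=1/\lambda_u-1/\lambda_{\mathrm{pa}(u)}$ for $u\neq o$. Then $0\leq\eta_u\leq1/\lmin$ and $\sum_{u\preceq w}\eta_u=1/\lambda_w$. Summation by parts along the path to $j$ gives
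\[
 \log P(j\mid x)=\sum_{u\prec j}\eta_u\big[\beta^\top a_j-I_u(\beta,\lambda)\big].
\]
By homogeneity, this is $F^{\mathrm{tree}}$ at $b^u=\eta_u\beta$ and $\mu^u_w=\eta_u\lambda_w$. This point satisfies \eqref{eq:budget} and the norm bounds.

Now take any feasible point and any distribution $\pi$ on $S$. For each $u$ with $\pi(u)>0$, insert the conditional distribution of $\pi$ below $u$ into \eqref{eq:treeI} and multiply by $\pi(u)$. Summing over $u$ gives
\[
 \sum_{j\in S}\pi_jF^{\mathrm{tree}}(x,j)\leq-\sum_u\sum_{w\succeq u}\mu^u_w\,\pi(w)H_w(\pi)
 =-\sum_w\pi(w)H_w(\pi)=-H(\pi),
\]
by \eqref{eq:budget} and the chain rule for entropy. Taking $\pi_j\propto e^{F^{\mathrm{tree}}(x,j)}$ shows that $\sum_je^{F^{\mathrm{tree}}(x,j)}\leq1$. Normalization can therefore only increase the likelihood.

The feasible set is a product of balls and simplices, of total dimension at most $L(p+L)$, and $-LK\leq F^{\mathrm{tree}}\leq0$. Backward induction yields the maximizers in \eqref{eq:treeI}, and hence values and supergradients, in polynomial time. The ellipsoid bound completes the proof.

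\paragraph{Proof of Proposition~\ref{prop:trees}(ii).}
The root $o$ has as children a leaf $0$ and a node $u$. The children of $u$ are two subnests $w_1$ and $w_2$, with $16$ leaves each. Let $p=1$ and $R=1$. Leaf $0$ has attribute $\log T$ for a large number $T$, and all other attributes are zero. Take $b^o=1$, all other coefficients zero, and
\[
 \mu^o_o=1,\qquad \mu^o_u=\mu^o_{w_i}=\mu^u_u=\mu^{w_i}_{w_i}=\tfrac12,\qquad \mu^u_{w_i}=0\qquad(i=1,2).
\]
This point satisfies \eqref{eq:budget}. Consider a menu containing $0$ and $m_i$ leaves of $w_i$, with $s\in\{1,2\}$ of the $m_i$ positive. Then
\[
 e^{F^{\mathrm{tree}}(x,0)}=\frac T{T+\sqrt{m_1+m_2}},\qquad
 e^{F^{\mathrm{tree}}(x,j)}=\frac{(sm_i)^{-1/2}}{T+\sqrt{m_1+m_2}}\quad\text{for available $j$ below }w_i .
\]
These numbers sum to one if $s=1$ or $m_1=m_2$. Suppose the choice probabilities of a random ranking dominate them on all menus. They must then equal them on the menus just described.

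Let $\mathcal E_i$ be the event that some leaf of $w_i$ beats $0$. Then $\Pr(\mathcal E_i)=4/(T+4)$ and $\Pr(\mathcal E_1\cup\mathcal E_2)=\sqrt{32}/(T+\sqrt{32})$. Hence
\begin{equation}\label{eq:overlap}
 \Pr(\mathcal E_1\cap\mathcal E_2)=\frac{8-\sqrt{32}}T+O(T^{-2}).
\end{equation}
Let $j$ and $k$ lie in different subnests. The probability that $j$ beats both $0$ and $k$ is exactly $2^{-1/2}/(T+\sqrt2)$. The probability that $j$ beats $0$ and the whole subnest of $k$ is at least $2^{-1/2}/(T+\sqrt{17})$. The difference is $O(T^{-2})$. By a union bound over pairs, outside an event of probability $O(T^{-2})$, any leaf that beats $0$ and one leaf of the other subnest beats that entire subnest.

Suppose $\mathcal E_1\cap\mathcal E_2$ occurs outside this exceptional event. Let $j_i$ be the best leaf of $w_i$, and say that $j_1$ beats $j_2$. Then $j_2$ beats $0$ but not all of $w_1$, so it beats no leaf of $w_1$. Every leaf of $w_1$ therefore beats $j_2$, and hence $0$. Together with the symmetric case, this shows that a fixed leaf of $w_1$ or a fixed leaf of $w_2$ beats $0$. Thus
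\[
 \Pr(\mathcal E_1\cap\mathcal E_2)\leq\frac2{T+1}+O(T^{-2}).
\]
Since $8-\sqrt{32}>2$, this contradicts \eqref{eq:overlap} for large $T$.

\end{document}
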